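# Beyond SVM: Sharper Constants for the Minimax Risk of Large-Margin Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the data lie in a ball of radius $r$ and are separable with margin $\gamma$, and put $K=r^2/\gamma^2$. After $m$ examples, the support vector machine has expected error of the minimax order $K/m$. Known results place the minimax leading constant between $1/(2e)=0.1839\ldots$ and $1/2$. We lower the upper bound to $0.2163$, and give an explicit rule, built from two SVMs, with constant $1/4$. As $K\to\infty$, the constant $0.2163$ is also achieved by a deterministic learner, with or without a bias term. The worst-case constant of SVM is at least $1/e$, so SVM is not asymptotically minimax. For transductive learning with many more test points than training points, we show that the constant is exactly $1/(2e)$. Finally, for SVM with a bias term, we reduce the bound on the number of leave-one-out mistakes from $4K$ to $K+2$.

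*Keywords:* Statistical learning theory; Support vector machine; Margin bound; Minimax risk; Transductive learning

## 1. Introduction

The classical justification for maximizing the margin is a bound on the expected error. For data of radius $r$ and margin $\gamma$, with $K=r^2/\gamma^2$, the main theorem of Hanneke and Kontorovich [1] bounds the expected error of the hard-margin SVM on $m$ examples by

$$\frac{(2+6c)K}{m+1}. \tag{1}$$

Here $c=1$ if a bias term is allowed, and $c=0$ otherwise. Following [2], they also show that for integer $K$ no larger than the dimension and the sample size, every learner has worst-case expected error at least

$$\frac{K-1}{2e(m+1)}. \tag{2}$$

Smaller constants than those in (1) are known. For $c=1$, the bound of Vapnik and Chapelle [3] gives $4$. For $c=0$, the constant $1$ goes back to Vapnik and Chervonenkis [4]. Raginsky and Recht [5, Section 4] give a short proof of the latter that applies to the hinge loss. Randomized rounding of the SVM score therefore gives

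$$\frac{K}{2(m+1)}, \tag{3}$$

which is the smallest upper bound we know of for any learner. Other work since [1] has obtained high-probability bounds of optimal order, in terms of the dimension [6] and of the margin [7], with larger constants. For general classes of VC dimension $d$, the leading constant in $d/m$ cannot be reduced [8].

*Main results.* First, we replace the constant $1/2$ in (3) by $\kappa=0.2162\ldots$. This reduces the asymptotic ratio between the upper and lower bounds from $e$ to less than $1.18$. The proof uses the minimax theorem and does not give an efficient learner, so we also give an efficient one with constant $1/4$. Both constants are below $1/e$, which is a lower bound for SVM.

Second, we show that (2) is asymptotically exact for transductive learners that classify many more than $m$ points at once. We do not determine the exact inductive constant, which remains between $1/(2e)$ and $\kappa$.

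Additionally, we show that for SVM itself the bias term costs only an additive $2$, so that $8K$ in (1) may be replaced by $K+2$.

## 2. Definitions and Notation

An example is a pair $z=(\mathbf x,y)\in\mathbb R^n\times\{-1,1\}$. A dataset $S$ is a finite multiset of examples, and $S+z$ is $S$ with $z$ added. For a function $f$ of datasets, $D_zf(S)=f(S+z)-f(S)$. We put $\operatorname{sign}(0)=1$ and $\operatorname{cl}(t)=\max\{-1,\min\{1,t\}\}$. Two quantities will recur:

$$\mu_m=\max_{0\le p\le1}p(1-p)^m=\frac{m^m}{(m+1)^{m+1}}\in\Big[\frac1{e(m+1)},\frac1{em}\Big],\qquad \eta_m=\sqrt{\frac{\ln m}{m}}.$$

A *learner* maps $m$ examples and a point $\mathbf x$ to a number $F\in[-1,1]$, and predicts $+1$ with probability $(1+F)/2$. Its expected error on i.i.d. data is $\mathbb E[1-YF]/2$. It is *deterministic* if $F$ takes only the values $\pm1$.

**Definition 1** (Minimax Risk)**.** *For $K\ge1$ and $b\in\mathbb R$, let $\mathcal P_b(K)$ be the set of distributions for which some $\mathbf w^\star$ with $\|\mathbf w^\star\|^2\le K$ satisfies*

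$$\|\mathbf X\|\le1,\qquad Y(\langle\mathbf w^\star,\mathbf X\rangle+b)\ge1\qquad\text{almost surely.}\tag{4}$$

*The minimax risk $\mathcal R_b(m,K)$ is the infimum over learners of the supremum over $\mathcal P_b(K)$ of the expected error.*

After rescaling, (4) describes radius $r$ and geometric margin $\gamma$ with $r^2/\gamma^2\le K$. The homogeneous case is $\mathcal P_0(K)$, and the non-homogeneous case is $\bigcup_b\mathcal P_b(K)$. We treat $b$ as known at first and remove this assumption afterwards.

### 2.1. Max-Margin Hyperplanes

**Definition 2** (SVM with Fixed Bias)**.** *Given $b$, let $\mathbf w(S)$ be the shortest $\mathbf w$ such that $y(\langle\mathbf w,\mathbf x\rangle+b)\ge1$ for all $(\mathbf x,y)\in S$. Its clipped score and its hinge loss are*

$$g(\mathbf x;S)=\operatorname{cl}(\langle\mathbf w(S),\mathbf x\rangle+b),\qquad h(z;S)=\max\{0,\,1-y(\langle\mathbf w(S),\mathbf x\rangle+b)\}.$$

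For $b=0$ this is the homogeneous SVM. The non-homogeneous SVM minimizes $\|\mathbf w\|$ over $b$ as well. If only one label occurs, it predicts that label and its margin is $\infty$. The transductive SVM of [1] gives the test point the label for which the enlarged dataset has the larger margin. We write $r_N$ and $\gamma_N$ for the largest norm and the maximum margin of $N$ sample points.

## 3. Main Results

### 3.1. Inductive Error Bounds

Let $s_0=0.6838\ldots$ be the root in $(0,1)$ of $-\ln(1-s)=s+s^2$, and put

$$\kappa=s_0(1-s_0)=0.2162\ldots$$

**Theorem 3.** *For every dimension $n$, and all $m\ge3$, $K\ge1$ and $b\in\mathbb R$,*

$$\mathcal R_b(m,K)\le\frac{\kappa}{(1-\eta_m)^2}\cdot\frac Km .$$

The efficient learner, which we call the *two-SVM rule*, does not need to know $K$. Let $g_j$ be the clipped score of the SVM trained on the first $j$ examples. Draw a Poisson variable $N$ with mean $\tau=(1-\eta_m)m$. If $N\le m$, draw $I$ uniformly from $\{0,\dots,N\}$ and use

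$$F=g_I+(1-|g_I|)\,g_N. \tag{5}$$

Thus an SVM trained on a random prefix answers with probability $|g_I|$, and otherwise defers to an SVM trained on nearly all the data. If $N>m$, draw $I$ uniformly from $\{0,\dots,m-1\}$ and use $F=\operatorname{sign}(g_I)$.

**Theorem 4.** *For $m\ge3$ and every distribution in $\mathcal P_b(K)$, the two-SVM rule has expected error at most*

$$\Big(\frac1{4(1-\eta_m)}+\eta_m\Big)\frac Km .$$

For large $K$, neither randomization nor knowledge of the bias is needed.

**Corollary 5.** *For every $\varepsilon>0$ there is a $K_0$ such that, for all $K\ge K_0$ and all $m$ and $n$, some deterministic learner has expected error at most $(\kappa+\varepsilon)K/m$ on every distribution in $\bigcup_b\mathcal P_b(K)$.*

By Theorem 16 in Appendix B, the homogeneous SVM has worst-case expected error at least $(1/e-o(1))K/m$ when $K\to\infty$ and $m,n\ge K$. It therefore exceeds the minimax risk by an asymptotic factor of at least $1/(e\kappa)>1.7$, even among deterministic learners.

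*Remark.* The bound (1) is proved in [1] with $\mathbb E[r_{m+1}^2/\gamma_{m+1}^2]$ in place of $K$. No dimension-free bound of that form can have a constant below $1/2$. Indeed, let $\mathbf X$ be uniform on a large number of randomly labeled basis vectors. Every learner then errs with probability nearly $1/2$, while $r_{m+1}^2/\gamma_{m+1}^2\le m+1$. This is why the results above use the margin of the distribution.

Our bound for SVM itself retains the sample margin.

**Theorem 6.** *For linearly separable i.i.d. data, the non-homogeneous SVM, inductive or transductive, has expected error at most*

$$\frac1{m+1}\,\mathbb E\Big[\min\Big\{n+1,\ \frac{r_{m+1}^2}{\gamma_{m+1}^2}+2\Big\}\Big].$$

### 3.2. Transductive Error Bounds

Suppose now that the learner receives $m$ labeled and $u$ unlabeled points, all i.i.d. Its error is the fraction of mistakes on the unlabeled points. The setting of [1] is $u=1$.

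**Theorem 7.** *Suppose that the $m+u$ examples have homogeneous margin $\gamma_{m+u}>0$ almost surely. Then the algorithm of Section 7 has expected error at most*

$$\frac{\mu_m}2\Big(1+\frac{m+1}{2u}\Big)\,\mathbb E\Big[\frac{r_{m+u}^2}{\gamma_{m+u}^2}\Big].$$

On $\mathcal P_0(K)$ the expectation is at most $K$, and Theorem 16 gives the lower bound $(\lfloor K\rfloor-1)\mu_m/2$ for every $u$. Hence, when $K\to\infty$, $m,n\ge K$ and $u/m\to\infty$, the transductive minimax risk is $(1+o(1))K/(2em)$.

## 4. The Effect of One Example

The following lemma collects the standard facts about SVM that we need. Part (iii) underlies the mistake bound for the online maximum-margin algorithm [9].

**Lemma 8.** *Suppose that $z=(\mathbf x,y)$ and the examples in $S$ satisfy (4). Then:*

*(i) $\langle\mathbf w^\star,\mathbf w(S)\rangle\ge\|\mathbf w(S)\|^2$, and hence $\|\mathbf w(S)\|^2\le K$;*

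*(ii) $y\langle D_z\mathbf w(S),\mathbf x\rangle\ge h(z;S)$;*

*(iii) $\|\mathbf w(S+z)\|^2-\|\mathbf w(S)\|^2\ge h(z;S)^2$;*

*(iv) $h(z;S)\ge1-yg(\mathbf x;S)\ge0$.*

*Proof.* Since $\mathbf w(S)$ is the shortest point of a convex set, every $\mathbf v$ feasible for $S$ has $\langle\mathbf v,\mathbf w(S)\rangle\ge\|\mathbf w(S)\|^2$. Taking $\mathbf v=\mathbf w^\star$ gives (i). If $h(z;S)=0$, adding $z$ does not change the solution. Otherwise it raises the signed score of $z$ from $1-h(z;S)$ to at least $1$. This proves (ii). Taking $\mathbf v=\mathbf w(S+z)$ shows that the left side of (iii) is at least $\|D_z\mathbf w(S)\|^2$, so (iii) follows from (ii). Part (iv) is immediate from the definitions. □

## 5. Inductive Expected Error Bounds

The proofs in [1, 3, 5] count leave-one-out mistakes within a fixed sample. We instead measure how much $\mathbf w(S)$ varies between samples. Lemma 8(i) limits this variation, while Lemma 8(ii) shows that hard examples force it to be large. The variance of the SVM solution also serves as a potential in [7], where it controls an entropy. Here we bound it from below, in the manner of the Cramér–Rao inequality, by correlating $\mathbf w(S)$ with a centered random vector.

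For a Poisson process $\Pi$ with finite intensity $\nu$ and a bounded vector-valued function $H$, that vector is the Kabanov–Skorokhod integral

$$\delta(H)=\sum_{\zeta\in\Pi}H(\zeta,\Pi-\zeta)-\int H(\zeta,\Pi)\,\nu(d\zeta).$$

Its properties are recalled in Lemma 14 of Appendix A. To return to a fixed sample size we use the Chernoff bound. If $N$ is Poisson with mean $\tau=(1-\eta_m)m$ and $m\ge3$, then

$$\mathbb P(N>m)\le e^{m(\eta_m+\ln(1-\eta_m))}\le e^{-m\eta_m^2/2}=m^{-1/2}\le\eta_m. \tag{6}$$

### 5.1. The Two-SVM Rule

*Proof of Theorem 4.* Let $P$ be the data distribution. Suppose first that unlimited examples are available, so that (5) is used for every $N$. Let $\Pi$ be a Poisson process of pairs $(t,z)$, with $0\le t<\tau$ and intensity $dt\times P$. Let $\Pi_t$ consist of the examples arriving strictly before time $t$. Write $\mathbf w_t,g_t,h_t$ for the quantities of Definition 2 on $\Pi_t$, and put $\psi_t=1-|g_t|$. Inside expectations, these functions are evaluated at an independent example $(\mathbf X,Y)\sim P$.

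If $t$ is uniform on $[0,\tau]$, then given $N=|\Pi_\tau|$, the size of $\Pi_t$ is uniform on $\{0,\dots,N\}$. The expected error of (5) is therefore

$$\mathcal E=\frac1{2\tau}\int_0^\tau\mathbb E\big[1-Y(g_t+\psi_tg_\tau)\big]\,dt .$$

Apply Lemma 8(iii) at each arrival and sum. Together with Lemma 8(i) and the Mecke equation (Appendix A), this gives

$$\mathbb E\|\mathbf w^\star-\mathbf w_\tau\|^2\le K-\mathbb E\|\mathbf w_\tau\|^2\le K-\int_0^\tau\mathbb E h_t^2\,dt .$$

Let $\mathbf Z=\delta(H)$, where $H((t,z),\Pi)=\psi_t(\mathbf x)\,y\mathbf x$. Adding a point at time $t'\ge t$ does not change $H((t,z),\Pi)$, so the double integral in Lemma 14(ii) vanishes. Lemmas 14 and 8(ii) now yield

$$\mathbb E\mathbf Z=0,\qquad\mathbb E\|\mathbf Z\|^2\le\int_0^\tau\mathbb E\psi_t^2\,dt,\qquad\mathbb E\langle\mathbf w_\tau,\mathbf Z\rangle\ge\int_0^\tau\mathbb E[\psi_th_\tau]\,dt .$$

Expanding $\mathbb E\|\mathbf w^\star-\mathbf w_\tau+\mathbf Z\|^2\ge0$, we obtain

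$$K\ge\int_0^\tau\mathbb E\big[h_t^2-\psi_t^2+2\psi_th_\tau\big]\,dt .$$

Put $a=Yg_t$, so that $\psi_t=1-|a|$. By Lemma 8(iv), the expression in brackets is at least

$$(1-a)^2-(1-|a|)^2+2(1-|a|)(1-Yg_\tau)=2\big(1-Y(g_t+\psi_tg_\tau)\big).$$

Hence $\mathcal E\le K/(4\tau)$.

It remains to account for the branch $N>m$. A mistake of $\operatorname{sign}(g_I)$ has hinge loss at least $1$. Summing Lemma 8(iii) over the first $m$ examples therefore bounds the expected error of this branch by $K/m$. Since $N$ is independent of the data, (6) bounds the total error by $K/(4\tau)+\eta_mK/m$. □

### 5.2. Bounding the Bayes Risk

Let $P$ be drawn from a finitely supported prior on distributions in $\mathcal P_b(K)$, each of which has finite support. Let $\mathbf w^\star=\mathbf w^\star(P)$ satisfy (4). Given $P$, let $S_j$ consist of $j$ i.i.d. examples, and let $z=(\mathbf X,Y)$ and $z'$ be two further independent examples. Define

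$$q(\mathbf x;S)=\mathbb E\big[Y\mid\mathbf X=\mathbf x,\ S_{|S|}=S\big],\qquad\rho((\mathbf x,y);S)=1-yq(\mathbf x;S)\ge0,$$

with $q=0$ when the conditioning event is null. Put $V_j=\mathbb E\rho(z;S_j)^2$. Since $Y\rho=Y-q$ and $q$ is a conditional expectation, every bounded function $f=f(\mathbf X,S_j)$ satisfies

$$\mathbb E[\rho\,(1-Yf)]=V_j=\mathbb E[1-q^2]\le\mathbb E(1-Yf)^2. \tag{7}$$

Moreover, $q(\mathbf X;S_j)$ is a martingale in $j$, so

$$V_j-V_{j+1}=\mathbb E\big(D_{z'}\rho(z;S_j)\big)^2\ge0. \tag{8}$$

Let $V(t)=\sum_je^{-t}t^jV_j/j!$. This subsection is devoted to the following bound.

**Theorem 9.** *For every $t>0$, $V(t)\le2\kappa K/t$.*

The proof rests on two differential inequalities. Given $P$, let $\Pi_t$ be a Poisson process with intensity $tP$, and put

$$\varphi(t)=\frac{\mathbb E\|\mathbf w(\Pi_t)\|^2}K\in[0,1],\qquad v(t)=\frac{tV(t)}K .$$

**Lemma 10.** *For every $t>0$, we have $t\varphi'\ge v$ and $v^2\le\varphi(1-\varphi)(2v-tv')$.*

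*Proof.* The size $N$ of $\Pi_t$ is Poisson with mean $t$ and is independent of $P$. For any bounded sequence $(a_j)$, we have $\frac d{dt}\mathbb Ea_N=\mathbb E[a_{N+1}-a_N]$. Below, $\mathbf w,g,h,\rho$ are computed from $\Pi_t$. By Lemma 8(iii,iv) and (7),

$$K\varphi'\ge\mathbb Eh^2\ge\mathbb E(1-Yg)^2\ge V,$$

which is the first claim.

Conditionally on $P$, let $\mathbf Z=\delta(H)$, where $H(z,\Pi_t)=\rho(z;\Pi_t)\,y\mathbf x$. Then $\mathbb E[\mathbf Z\mid P]=0$, so $\mathbb E\langle\mathbf w^\star,\mathbf Z\rangle=0$. Lemma 14(i), Lemma 8(ii,iv) and (7) give

$$\mathbb E\langle\mathbf w-\varphi\mathbf w^\star,\mathbf Z\rangle\ge t\,\mathbb E[\rho h]\ge t\,\mathbb E[\rho(1-Yg)]=tV=Kv .$$

By Lemma 14(ii), the symmetry between $z$ and $z'$, and (8),

$$\begin{aligned}\mathbb E\|\mathbf Z\|^2&\le tV+t^2\,\mathbb E\big|D_{z'}\rho(z;\Pi_t)\,D_z\rho(z';\Pi_t)\big|\\&\le tV+t^2\,\mathbb E\big(D_{z'}\rho(z;\Pi_t)\big)^2=tV-t^2V'=K(2v-tv').\end{aligned}$$

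Finally, Lemma 8(i) gives

$$\mathbb E\|\mathbf w-\varphi\mathbf w^\star\|^2\le K\varphi-2K\varphi^2+K\varphi^2=K\varphi(1-\varphi).$$

The second claim follows from the last three displays and the Cauchy–Schwarz inequality. □

*Proof of Theorem 9.* Define $G_0(s)=2(1-s)(-\ln(1-s)-s)/s$, with $G_0(0)=0$. Differentiation gives

$$G_0'(s)=2-\frac{G_0(s)}{s(1-s)}=2-2\sum_{k\ge2}\frac{s^{k-2}}k .$$

Thus $G_0'$ decreases from $1$ to $-\infty$ on $[0,1)$. It vanishes exactly at $s_0$, where $G_0(s_0)=2\kappa$.

Let $G(s)=G_0(\min\{s,s_0\})$. This function is nondecreasing and continuously differentiable on $[0,1]$, and

$$G'(s)\ge2-\frac{G(s)}{s(1-s)},\qquad0<s<1. \tag{9}$$

For $s>s_0$, inequality (9) holds because $s_0>1/2$, so that $s(1-s)<\kappa$.

Consider a time $t>0$ at which $v>G(\varphi)$. Then $v>0$, so Lemma 10 forces $0<\varphi<1$. By Lemma 10 and (9),

$$tv'\le v\Big(2-\frac v{\varphi(1-\varphi)}\Big)\le v\,G'(\varphi)\le t\varphi'\,G'(\varphi).$$

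Hence $v-G(\varphi)$ has nonpositive derivative wherever it is positive. It vanishes at $t=0$, so it is never positive. We conclude that $v\le G(\varphi)\le2\kappa$. □

### 5.3. Proof of the Minimax Bound

*Proof of Theorem 3.* Fix $a\in(0,1)$, and round every point to a finite $\big((1-a)/\sqrt K\big)$-net contained in the unit ball. The rounded distribution belongs to $\mathcal P_{b/a}(K/a^2)$.

Learners on the net form a finite-dimensional cube, and for each distribution the expected error is affine in the learner. By the minimax theorem [10], the minimax risk on the net equals the supremum of the Bayes risk over finitely supported priors. For such a prior, the rule $\operatorname{sign}(q)$ has error

$$\mathbb E[1-|q|]/2\le\mathbb E[1-q^2]/2=V_m/2.$$

Since $V_j$ is nonincreasing, (6) gives $V(\tau)\ge(1-\eta_m)V_m$. Theorem 9, applied with $K/a^2$ and $b/a$, now yields

$$\mathcal R_b(m,K)\le\frac{\kappa K}{a^2(1-\eta_m)\tau}=\frac{\kappa K}{a^2(1-\eta_m)^2m}.$$

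Let $a\to1$. □

*Proof of Corollary 5.* We may assume $m\ge\kappa K$, since otherwise the bound exceeds $1$. We may also assume that the true bias satisfies $|b^\star|\le\sqrt K+1$. A larger bias forces all labels to agree, and it can then be reduced to that size.

Fix an integer $J\ge2$, and put $K'=(1+1/J)^2K$. Let $B$ be the set of multiples of $1/J$ of absolute value at most $2(\sqrt K+1)$. Some $b_0\in B$ is within $1/J$ of $(1+1/J)b^\star$. The vector $(1+1/J)\mathbf w^\star$ then shows that the distribution lies in $\mathcal P_{b_0}(K')$.

Hold out $m_2=\lceil m/J\rceil$ examples. For each $b\in B$, run on the other $m_1=m-m_2$ examples a learner for $\mathcal P_b(K')$ that meets the bound of Theorem 3 up to a factor $1+1/J$. This gives a function $F_b$ with values in $[-1,1]$. Form the classifiers $\operatorname{sign}(F_b-j/J)$ for all $b\in B$ and all integers $|j|<J$. Output the first one with the fewest mistakes on the held-out examples.

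For a fixed $b$, at most $J(1-yF_b(\mathbf x))$ of its $2J-1$ classifiers err on $(\mathbf x,y)$. The best candidate therefore has error at most $2J/(2J-1)$ times that of the randomized rule $F_{b_0}$. By Lemma 15 with $\lambda=1/J$, the output has expected error at most

$$\Big(1+\frac1J\Big)\bigg[\frac{2J}{2J-1}\cdot\frac{(1+1/J)^3\kappa K}{(1-\eta_{m_1})^2m_1}+\frac{J^2\ln(2J|B|)}m\bigg].$$

Here $|B|=O(J\sqrt K)$ and $m_1\ge(1-1/J)m-1$. Taking first $J$ and then $K_0$ large completes the proof. □

## 6. Non-homogeneous SVM Expected Error Bound

As in [1, 3], we bound from below the Lagrange multiplier of each leave-one-out mistake. The gain comes from letting this bound depend on the distance from the point to the centroid of the support vectors, and then averaging the squared distances.

### 6.1. Bounding the Number of Critical Vectors

Fix a separable dataset that contains both labels and has norms at most $r$. Let $(\mathbf w,b)$ be its non-homogeneous SVM solution, so that $\|\mathbf w\|=1/\gamma$. The Karush–Kuhn–Tucker conditions [1, Lemmas 7 and 18] provide a probability vector $\boldsymbol\beta$ such that

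$$\gamma^2\mathbf w=\sum_j\beta_jy_j\mathbf x_j,\qquad\sum_j\beta_jy_j=0,\qquad\beta_j>0\implies y_j(\langle\mathbf w,\mathbf x_j\rangle+b)=1 .$$

Put $\mathbf o=\sum_j\beta_j\mathbf x_j$ and $d_j=\|\mathbf x_j-\mathbf o\|^2/\gamma^2$. The point $\mathbf o$ lies on the separating hyperplane, so $d_j\ge1$. Also,

$$\sum_j\beta_j(d_j+2)=\frac{\sum_j\beta_j\|\mathbf x_j\|^2-\|\mathbf o\|^2}{\gamma^2}+2\le\frac{r^2}{\gamma^2}+2. \tag{10}$$

**Definition 11** (Critical Vectors)**.** *An index $i$ is critical if no other example has label $y_i$, or if there is a pair $(\mathbf v,a)\in\mathbb R^n\times\mathbb R$ such that*

$$\|\mathbf v\|^2\le-\langle\mathbf w,\mathbf v\rangle,\qquad y_i(\langle\mathbf v,\mathbf x_i\rangle+a)\le-1,$$

*and $y_j(\langle\mathbf w+\mathbf v,\mathbf x_j\rangle+b+a)\ge1$ for all $j\ne i$.*

**Lemma 12.** *Every critical index satisfies $\beta_i(d_i+2)\ge1$. Consequently, at most $r^2/\gamma^2+2$ indices are critical.*

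*Proof.* If no other example has label $y_i$, then $\beta_i=1/2$ and the inequality holds. Otherwise, put

$$s_j=y_j(\langle\mathbf v,\mathbf x_j\rangle+a),\qquad\sigma=-s_i\ge1,\qquad T=\sum_{j\ne i}\beta_js_j .$$

Every term of $T$ is nonnegative. Since $\gamma^2\langle\mathbf w,\mathbf v\rangle=\sum_j\beta_js_j$ and $\langle\mathbf v,\mathbf o\rangle+a=\sum_j\beta_jy_js_j$, we have

$$\gamma^2\|\mathbf v\|^2\le\beta_i\sigma-T,\qquad y_i\langle\mathbf v,\mathbf o-\mathbf x_i\rangle\ge(1-\beta_i)\sigma-T .$$

For $\lambda=\min\{1,d_i/2\}$, it follows that

$$2\lambda\big((1-\beta_i)\sigma-T\big)\le\lambda^2+\|\mathbf v\|^2\|\mathbf o-\mathbf x_i\|^2\le\lambda^2\sigma+d_i(\beta_i\sigma-T).$$

Because $d_i\ge2\lambda$, the terms in $T$ may be dropped. This leaves $\beta_i(d_i+2\lambda)\ge2\lambda-\lambda^2$. For $d_i\ge2$ this is the claim. For $d_i<2$ it reads $\beta_i\ge(4-d_i)/8$, so that $\beta_i(d_i+2)\ge1+d_i(2-d_i)/8\ge1$. The bound on the number of critical indices follows from (10). □

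### 6.2. Proof of the Error Bound

*Proof of Theorem 6.* By exchangeability, the expected error is $1/(m+1)$ times the expected number of leave-one-out mistakes among $m+1$ examples. For both variants of SVM, this number is at most $n+1$ [1, Theorems 9 and 13]. It is zero if all labels agree. By Lemma 12, it remains to show that a mistake at $i$ makes $i$ critical. We may assume that another example has label $y_i$.

For the inductive SVM, let $(\mathbf w',b')$ be the solution without example $i$, and take $(\mathbf v,a)=(\mathbf w'-\mathbf w,b'-b)$. Optimality of $\mathbf w'$ gives $\langle\mathbf w',\mathbf w-\mathbf w'\rangle\ge0$, which is the first condition of Definition 11. The signed score of example $i$ falls from at least $1$ to at most $0$, which gives the second. The third is the feasibility of $(\mathbf w',b')$.

For the transductive SVM, a mistake implies that some $(\mathbf w',b')$ with $\|\mathbf w'\|\le\|\mathbf w\|$ is feasible after $y_i$ is flipped. Take $(\mathbf v,a)=\frac12(\mathbf w'-\mathbf w,b'-b)$. The first condition is then $\|\mathbf w+2\mathbf v\|\le\|\mathbf w\|$. The second holds because the signed score of example $i$ falls by at least $2$ in passing to $(\mathbf w',b')$. The third follows by convexity. □

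*Remark.* The coefficient of $r^2/\gamma^2$ in the leave-one-out count cannot be reduced. Take $2k$ basis vectors, half with each label, so that $r^2/\gamma^2=2k$. For $k\ge2$, every omitted point receives signed score $-1/(2k-1)$, so there are $2k$ mistakes.

## 7. Transductive Expected Error Bound

### 7.1. A Contracting Potential

The algorithm combines the residual update for generalized linear models [11] with a mirror-descent step [12]. Its mirror map is built from the points whose labels have not yet been used.

Fix $m+u$ examples, rescaled to have largest norm $1$. Let $\mathbf w^\star$ be their homogeneous SVM solution, and list them in uniformly random order. For $0\le t<m$, put $n_t=m+u-t$. Let $k\in(0,u+1)$ be the unique solution of $\sum_{t<m}k/(n_t-k)=1$, and define

$$p_t=\frac k{n_t},\qquad\theta_0=0,\qquad\theta_{t+1}=\theta_t+\frac{p_t}{2(1-p_t)} .$$

Then $0<p_t<1$ and $\theta_m=1/2$. The map

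$$\Phi_t(\mathbf w)=(1-\theta_t)\mathbf w+\frac{\theta_t}k\sum_{i>t}\operatorname{cl}(\langle\mathbf w,\mathbf x_i\rangle)\,\mathbf x_i$$

is the gradient of a strongly convex function, and hence is a bijection of $\mathbb R^n$. Starting from $\mathbf w_0=0$, define $\mathbf w_{t+1}$ by

$$\Phi_{t+1}(\mathbf w_{t+1})=\Phi_{t+1}(\mathbf w_t)+\Big(1-\frac{\theta_{t+1}}k\Big)\boldsymbol\xi_t,\qquad\boldsymbol\xi_t=\big(y_{t+1}-\operatorname{cl}(\langle\mathbf w_t,\mathbf x_{t+1}\rangle)\big)\mathbf x_{t+1}. \tag{11}$$

The algorithm predicts with $F(\mathbf x)=\operatorname{cl}(2\langle\mathbf w_m,\mathbf x\rangle)$. It uses only the first $m$ labels.

For the analysis, put $\rho_{t,i}=y_i-\operatorname{cl}(\langle\mathbf w_t,\mathbf x_i\rangle)$ and

$$\mathbf E_t=\mathbf w^\star-\mathbf w_t,\qquad\mathbf M_t=\frac1k\sum_{i>t}\rho_{t,i}\mathbf x_i,\qquad\mathbf R_t=(1-\theta_t)\mathbf E_t+\theta_t\mathbf M_t .$$

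We have $y_i=\operatorname{cl}(\langle\mathbf w^\star,\mathbf x_i\rangle)$, and $\operatorname{cl}$ is nondecreasing and $1$-Lipschitz. Hence $\rho_{t,i}\langle\mathbf E_t,\mathbf x_i\rangle\ge\rho_{t,i}^2$, and summing gives

$$\langle\mathbf E_t,\mathbf M_t\rangle\ge\frac1k\sum_{i>t}\rho_{t,i}^2. \tag{12}$$

**Lemma 13.** *Let $\mathbb E_t$ denote expectation given the first $t$ examples. For $0\le t<m$,*

$$\mathbb E_t\|\mathbf R_{t+1}\|^2\le(1-p_t)\|\mathbf R_t\|^2 .$$

*Proof.* The vectors $\mathbf w_t$ and $\mathbf M_t$ do not depend on the order of the last $n_t$ examples, and example $t+1$ is uniform among these. Write $p=p_t$ and $\theta=\theta_{t+1}$. Then $\mathbb E_t\boldsymbol\xi_t=p\mathbf M_t$, and (12) gives $\mathbb E_t\|\boldsymbol\xi_t\|^2\le p\langle\mathbf E_t,\mathbf M_t\rangle$.

Put $\boldsymbol\Delta=\mathbf M_t-\mathbf E_t$ and $\mathbf Q=\mathbf E_t+\theta\boldsymbol\Delta$. With $\mathbf C=(1-\theta)\mathbf w^\star+\frac\theta k\sum_{i>t+1}y_i\mathbf x_i$, we have

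$$\mathbf R_{t+1}=\mathbf C-\Phi_{t+1}(\mathbf w_{t+1}),\qquad\mathbf Q=\mathbf C-\Phi_{t+1}(\mathbf w_t)+\tfrac\theta k\boldsymbol\xi_t .$$

So (11) says that $\mathbf R_{t+1}=\mathbf Q-\boldsymbol\xi_t$. Substituting $\mathbf E_t=\mathbf Q-\theta\boldsymbol\Delta$ and $\mathbf M_t=\mathbf Q+(1-\theta)\boldsymbol\Delta$, we get

$$\begin{aligned}\mathbb E_t\|\mathbf R_{t+1}\|^2&\le\|\mathbf Q\|^2-2p\langle\mathbf Q,\mathbf M_t\rangle+p\langle\mathbf E_t,\mathbf M_t\rangle\\&=(1-p)\|\mathbf Q\|^2-p\langle\mathbf Q,\boldsymbol\Delta\rangle-p\theta(1-\theta)\|\boldsymbol\Delta\|^2\\&\le(1-p)\Big\|\mathbf Q-\frac p{2(1-p)}\boldsymbol\Delta\Big\|^2 .\end{aligned}$$

By the definition of $\theta_{t+1}$, the last vector is $\mathbf R_t$. □

### 7.2. Proof of the Transductive Error Bound

*Proof of Theorem 7.* Condition on the multiset of the $m+u$ examples. Their order is then uniform, and $\|\mathbf w^\star\|^2=r_{m+u}^2/\gamma_{m+u}^2$.

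For every real $a$, we have $1-\operatorname{cl}(2a)\le(1-\operatorname{cl}(a))^2$. The probability of a mistake on test point $i$ is therefore at most $\rho_{m,i}^2/2$. Since $\theta_m=1/2$,

$$\|\mathbf R_m\|^2=\tfrac14\|\mathbf E_m+\mathbf M_m\|^2\ge\langle\mathbf E_m,\mathbf M_m\rangle .$$

By (12), Lemma 13 and $\mathbf R_0=\mathbf w^\star$, the expected error is at most

$$\frac k{2u}\,\mathbb E\|\mathbf R_m\|^2\le\frac k{2u}\|\mathbf w^\star\|^2\prod_{t<m}(1-p_t).$$

Let $\bar p$ be the average of the $p_t$. By the inequality of arithmetic and geometric means, the product is at most $(1-\bar p)^m$. The average of the $n_t$ is $u+(m+1)/2$, so Jensen's inequality gives $k\le\bar p\,(u+(m+1)/2)$. Now use $\bar p(1-\bar p)^m\le\mu_m$ and take expectations. □

## Appendix A. Technical Lemmas

Both lemmas below are standard, and we include their short proofs. Let $\Pi$ be a Poisson process with finite intensity $\nu$. The Mecke equation [13, Chapter 4] states that, for bounded measurable $f$,

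$$\mathbb E\sum_{\zeta\in\Pi}f(\zeta,\Pi-\zeta)=\mathbb E\int f(\zeta,\Pi)\,\nu(d\zeta).$$

Likewise, the expected sum of $f(\zeta,\zeta',\Pi-\zeta-\zeta')$ over ordered pairs of distinct members of $\Pi$ is $\mathbb E\iint f(\zeta,\zeta',\Pi)\,\nu(d\zeta)\nu(d\zeta')$.

**Lemma 14.** *For bounded measurable $\mathbb R^n$-valued functions $H$ and $W$:*

*(i) $\mathbb E\langle W(\Pi),\delta(H)\rangle=\mathbb E\int\langle D_\zeta W(\Pi),H(\zeta,\Pi)\rangle\,\nu(d\zeta)$. In particular, $\mathbb E\,\delta(H)=0$.*

*(ii) $\mathbb E\|\delta(H)\|^2=\mathbb E\int\|H(\zeta,\Pi)\|^2\nu(d\zeta)+\mathbb E\iint\langle D_{\zeta'}H(\zeta,\Pi),D_\zeta H(\zeta',\Pi)\rangle\,\nu(d\zeta)\nu(d\zeta')$.*

*Proof.* Part (i) is the Mecke equation for $f(\zeta,\Pi)=\langle W(\Pi+\zeta),H(\zeta,\Pi)\rangle$. For (ii), write $\delta(H)=A-B$, where $A$ is the sum and $B$ is the integral. Then

$$\begin{aligned}\mathbb E\|A\|^2&=\mathbb E\int\|H(\zeta,\Pi)\|^2+\mathbb E\iint\langle H(\zeta,\Pi+\zeta'),H(\zeta',\Pi+\zeta)\rangle,\\\mathbb E\langle A,B\rangle&=\mathbb E\iint\langle H(\zeta,\Pi),H(\zeta',\Pi+\zeta)\rangle=\mathbb E\iint\langle H(\zeta,\Pi+\zeta'),H(\zeta',\Pi)\rangle,\\\mathbb E\|B\|^2&=\mathbb E\iint\langle H(\zeta,\Pi),H(\zeta',\Pi)\rangle .\end{aligned}$$

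Expanding $\|A-B\|^2$ gives the claim. □

**Lemma 15.** *Let $L$ fixed classifiers have errors $\epsilon_1,\dots,\epsilon_L$, and let $\hat\jmath$ minimize the number of mistakes on $m_2$ i.i.d. examples. For every $\lambda>0$,*

$$\mathbb E\,\epsilon_{\hat\jmath}\le(1+\lambda)\Big(\min_j\epsilon_j+\frac{\ln L}{\lambda m_2}\Big).$$

*Proof.* The number $N_j$ of mistakes of classifier $j$ is binomial, so $\mathbb E\exp\big(m_2(1-e^{-\lambda})\epsilon_j-\lambda N_j\big)\le1$. Summing over $j$ and applying Jensen's inequality gives

$$m_2(1-e^{-\lambda})\,\mathbb E\,\epsilon_{\hat\jmath}\le\lambda\,\mathbb EN_{\hat\jmath}+\ln L\le\lambda m_2\min_j\epsilon_j+\ln L .$$

Finally, $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. □

## Appendix B. Lower Bounds

We use the construction of [2] and [1, Theorem 19]. It applies without change to transductive learners, and it gives twice as large a bound for SVM.

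**Theorem 16.** *Let $d=\lfloor K\rfloor-1$, and suppose that $d\le m+1$ and $n\ge d+1$. Every learner, given any number of unlabeled points, has expected error at least $d\mu_m/2$ on some distribution in $\mathcal P_0(K)$. The homogeneous SVM has expected error at least $d\mu_m$ on some such distribution.*

*Proof.* Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_d$. Give mass $1/(m+1)$ to each of $\mathbf e_1,\dots,\mathbf e_d$, and the remaining mass to $\mathbf e_0$. Every labeling yields a distribution in $\mathcal P_0(K)$, with $\mathbf w^\star=\sum_jy_j\mathbf e_j$.

With probability $d\mu_m$, a given test point is one of $\mathbf e_1,\dots,\mathbf e_d$ and is absent from the labeled sample. If the labels are independent fair signs, every learner errs on this event with conditional probability $1/2$. Averaging over labelings proves the first claim. On the same event the SVM score is $0$, so SVM errs when all labels are $-1$. □

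*Remark.* The constant $1/e$ for SVM is not an artifact of the convention $\operatorname{sign}(0)=1$. For $j\ge1$, replace $\mathbf e_j$ by $\sqrt{1-\varepsilon^2}\,\mathbf e_j-\varepsilon\mathbf e_0$, and label every point $+1$. This distribution lies in $\mathcal P_0\big(1+d\frac{1+\varepsilon}{1-\varepsilon}\big)$. Whenever $\mathbf e_0$ is in the sample, SVM gives every unseen point a strictly negative score.
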